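\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}{Example}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Optimal rates for learning the long-run statistics of hyperbolic attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of chaotic systems are usually trained to predict one step ahead and then used to compute long-run statistics.
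Existing analyses do not determine how the one-step error controls these statistics, or how accurately they can be learned from noisy one-step data.
We answer both questions for uniformly hyperbolic attractors in any dimension $d$.
For dynamics of integer smoothness $\beta>\max(2,d/2)$, the optimal exponent of the sample size is the solution of
$\kappa=(\beta-1)/(2\beta+d-D_{1/(1-\kappa)})$,
where $D_q$ is the R\'enyi dimension of the physical measure.
A single estimator attains this exponent without knowing the dimensions, and it is locally minimax, up to subpolynomial factors, at every $C^\infty$ system.
We also show that a one-step root mean square error $\eps$ causes a long-run error of at most $\eps^{2\kappa-o(1)}$, and that this exponent is sharp.
In particular, the parametric rate is never attainable, and thinner attractors are harder to learn.
\end{abstract}

\section{Introduction}
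Learned emulators of chaotic systems replace an unknown or expensive evolution map by a model fitted to input--output pairs.
Individual trajectories cannot be predicted for long, so an emulator is often judged by whether it reproduces long-run averages~\cite{pathak}.
These averages are integrals with respect to the physical measure, also called the Sinai--Ruelle--Bowen (SRB) measure, which is typically fractal.
A small one-step test error can coexist with wrong long-run statistics~\cite{park}, and several training objectives have been designed to reduce this discrepancy~\cite{jiang,schiff}.

The one-step problem is well understood.
It is a regression problem with classical optimal rates~\cite{stone}, and guarantees for one-step prediction and Koopman operators are also available for dependent data~\cite{kachaiev}.
For ergodic diffusions, Zhang et al.~\cite{zhang} bounded the error of invariant statistics linearly by the error of the coefficients.
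For deterministic chaos, Park et al.~\cite{park} used shadowing to explain why matching Jacobians improves statistical accuracy.
In ergodic theory, linear response shows that the SRB measure of a hyperbolic attractor is differentiable with respect to the map~\cite{ruelle97,gl}, and the derivative can be computed by adjoint methods~\cite{ni}.

These results on deterministic chaos measure the model error in norms that involve derivatives, whereas the data contain only noisy values.
Even a Lipschitz bound in the $C^1$ norm, combined with an optimal estimator of the Jacobian, gives only the rate $n^{-(\beta-1)/(2\beta+d)}$ for $n$ samples of a $C^\beta$ map in dimension $d$.
To our knowledge, neither the optimal rate nor the sharp relation between the mean square error and the long-run error is known for hyperbolic attractors.

In this paper, we determine both.
They are governed by one explicit function of the masses that the SRB measure gives to dyadic cubes.
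Its exponent is the solution of
\begin{equation}\label{eq:kappa}
\kappa=\frac{\beta-1}{2\beta+d-D_{1/(1-\kappa)}}.
\end{equation}
Thus, the ambient dimension is replaced by a fractal codimension, and the order of the relevant R\'enyi dimension depends on the rate itself.
For the upper bound, we expand the unstable Jacobian determinant, which is a nonlinear differential expression in the map, and move the derivative to test functions whose resolution depends on the local mass.
For the lower bound, we show that the statistics are sensitive to perturbations at every location and every small scale.
This step needs no conformality or bunching assumption.

Several ingredients come from earlier work.
Our linearization is a quantitative form of Ruelle's argument~\cite{ruelle97}.
Hashimoto and Iwata~\cite{hi} expand nonlinear differential operators and transfer them to test functions in their analysis of physics-informed networks; we need the first-order case of this technique.
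Bias correction and moduli of continuity are classical in functional estimation~\cite{bm,dl}, and our notion of local optimality follows~\cite{cl}.
The rescaling in Lemma~\ref{lem:good} is in the spirit of Yomdin~\cite{yomdin}.
Exponents defined implicitly by R\'enyi dimensions also occur in approximation theory~\cite{kn}.

\paragraph{Notations}
Let $\TT^d=\RR^d/\ZZ^d$. We identify maps of $\TT^d$ with their lifts.
We write $\mu(\varphi)=\int\varphi\,d\mu$ and $\varphi_\xi(x)=\exp(2\pi\mathrm{i}\,\xi\cdot x)$ for $\xi\in\ZZ^d$.
The closed ball is $B(x,r)$, and $\Q_j$ is the partition into dyadic cubes of side $2^{-j}$.
For $\Q\subseteq\Q_j$, $|\Q|$ is the number of cubes and $\mu(\Q)$ is the mass of their union.
The symbols $\lesssim$ and $\asymp$ hide constant factors.

\section{Preliminaries}
This section collects the standard facts that the proofs use.

\subsection{Hyperbolic attractors and SRB measures}
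\begin{definition}
Let $U\subseteq\TT^d$ be open, and let $T:\TT^d\to\TT^d$ map a neighborhood of $\overline U$ diffeomorphically into $U$.
The set $\Lambda_T=\bigcap_{k\ge0}T^k(\overline U)$ is a \emph{mixing hyperbolic attractor} if $T$ is topologically mixing on it and there is an invariant splitting $\RR^d=E^u_T(x)\oplus E^s_T(x)$ over it, with $\dim E^u_T\ge1$, whose projections satisfy
\begin{equation}\label{eq:hyp}
\|DT^k\Pi^s_T\|+\|DT^{-k}\Pi^u_T\|\lesssim\vartheta^k\qquad(k\ge0)
\end{equation}
for some $\vartheta\in(0,1)$.
\end{definition}

If $T$ is $C^2$, the attractor carries a unique SRB measure $\mu_T$.
Time averages of a continuous function $\varphi$ converge to $\mu_T(\varphi)$ for Lebesgue almost every initial point in $U$.
We put $J_T=|\det(DT|_{E^u_T})|$.

Fix an integer $\beta>\max(2,d/2)$, a constant $B_0>0$, and a $C^\infty$ map $T_0$ with such an attractor.
For a sufficiently small $r_0>0$, let
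\[
\F=\{T_0+f\mid \|f\|_{C^1}\le r_0,\ \|f\|_{C^\beta}\le B_0\}.
\]
The following facts are classical. See~\cite{bowen,kh} for (H1) and (H2), \cite{bowen,ruelle78,stoyanov} for (H3), and~\cite{bowen,young} for (H4).

\begin{proposition}
The following statements hold. In (H1)--(H3), the constants are uniform over $T\in\F$.
\begin{itemize}
\item[(H1)] Each $T\in\F$ has a mixing hyperbolic attractor in $U$, and $\Pi^u_T$ is $\alpha$-H\"older for some $\alpha\in(0,1]$. There is a conjugacy $h_T:\Lambda_{T_0}\to\Lambda_T$, and $\sup_T\|h_T-\mathrm{id}\|_\infty\to0$ as $r_0\to0$.
\item[(H2)] There are a mixing two-sided subshift of finite type $(\Sigma,\sigma)$ and a factor map $\pi:\Sigma\to\Lambda_{T_0}$ such that $\pi_T=h_T\circ\pi$, $\Pi^u_T\circ\pi_T$, and $\psi_T=-\log J_T\circ\pi_T$ are Lipschitz for a standard metric on $\Sigma$. Moreover, $\mu_T=(\pi_T)_*\nu_{\psi_T}$, where $\nu_\psi$ is the invariant Gibbs measure of $\psi$.
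\item[(H3)] Let $\psi$ be in the convex hull of $\{\psi_T\}$. The cylinder $[\omega_0\cdots\omega_{m-1}]$ has $\nu_\psi$-measure $\asymp\exp(\sum_{k=0}^{m-1}\psi(\sigma^k\omega)-m\mathrm{P}(\psi))$, where the pressure $\mathrm{P}$ is $1$-Lipschitz in the supremum norm. For Lipschitz functions $A$ and $g$,
\begin{gather*}
|\Cov_{\nu_\psi}(A\circ\sigma^k,g)|\lesssim\vartheta^{|k|}\|A\|_{\Lip}\|g\|_{\Lip},\\
\frac{d}{dt}\nu_{\psi+tg}(A)\Big|_{t=0}=\sum_{k\in\ZZ}\Cov_{\nu_\psi}(A\circ\sigma^k,g).
\end{gather*}
\item[(H4)] The set $\Lambda_T$ is covered by finitely many relatively open sets, each partitioned into uniformly $C^1$ unstable discs. The conditional measures of $\mu_T$ on these discs have densities bounded above and away from zero. Every $z$ close to $x\in\Lambda_T$ lies on the local stable manifold of a point $z'\in W^u_{\rm loc}(x)\subseteq\Lambda_T$, and $|z'-x|+\sup_{k\ge0}|T^kz-T^kz'|\lesssim|z-x|$.
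\end{itemize}
\end{proposition}

In particular, (H4) gives $\mu_T(B(z,r))\lesssim r$ for all $z$ and $r$.

\subsection{R\'enyi dimensions}
\begin{definition}
For $q>1$, let $Z_j(q)=\sum_{Q\in\Q_j}\mu_T(Q)^q$.
The (lower) \emph{R\'enyi dimension} of $\mu_T$ is
$D_q=\liminf_{j\to\infty}\frac{-\log_2Z_j(q)}{(q-1)j}$.
\end{definition}
We have $1\le D_q\le d$, and $D_q$ is nonincreasing in $q$.
It is continuous because $(q-1)D_q$ is concave.
Hence $a\mapsto a(2\beta+d-D_{1/(1-a)})$ is continuous and strictly increasing on $(0,1)$, and \eqref{eq:kappa} has a unique solution $\kappa=\kappa(T)$.
It satisfies
\begin{equation}\label{eq:range}
\frac{\beta-1}{2\beta+d}<\kappa\le\frac{\beta-1}{2\beta}<\frac12.
\end{equation}

\subsection{Wavelets}
Let $\{w_\gamma\}$ be an orthogonal basis of $L^2(\TT^d,\RR^d)$ made of sufficiently regular periodized Daubechies wavelets~\cite{gn}.
Each index has a level $j=|\gamma|\ge0$, and we normalize so that $\|w_\gamma\|_{L^2}^2=2^{-jd}$.
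Then $\|w_\gamma\|_{C^1}\lesssim2^j$, the support $O_\gamma$ has diameter $\lesssim2^{-j}$, and each cube in $\Q_j$ meets boundedly many supports of level $j$.
A field $e\in C^\beta$ has an expansion $e=\sum_\gamma e_\gamma w_\gamma$ that converges in $C^1$, with $|e_\gamma|\lesssim2^{-|\gamma|\beta}\|e\|_{C^\beta}$.

\section{Problem setting}
An unknown system $T\in\F$ is run for one step from random initial states.
We observe
\[
(X_i,Y_i),\qquad Y_i=T(X_i)+\zeta_i\qquad(i=1,\ldots,2n),
\]
where the $X_i$ are uniform on $[0,1)^d$, the $\zeta_i$ are standard Gaussian vectors, and all are independent.
The goal is to estimate $\mu_T$.
We measure the error either for a single observable $\varphi\in C^2$ or in the norm
\[
\|\nu\|_{-s}^2=\sum_{\xi\in\ZZ^d}(1+|\xi|)^{-2s}|\nu(\varphi_\xi)|^2,\qquad s>2+d/2.
\]
This is the maximum mean discrepancy of a Sobolev kernel.

Let $\F_\eps(T)=\{S\in\F\mid\|S-T\|_{L^2}\le\eps\}$ be the set of models with one-step root mean square error at most $\eps$.
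We study
\begin{align*}
\mathrm{Mod}_T(\eps)&=\sup_{S\in\F_\eps(T)}\|\mu_S-\mu_T\|_{-s},\\
\mathrm{Risk}_T(n)&=\inf_{\tilde\mu}\sup_{S\in\F_{n^{-1/2}}(T)}\big(\EE_S\|\tilde\mu-\mu_S\|_{-s}^2\big)^{1/2}.
\end{align*}
The first is the worst long-run error of a model with a given test error.
The second is the local minimax risk.
Its infimum includes estimators designed with knowledge of $T$, and we want one estimator that matches it simultaneously for all $T$.

\section{Error bounds}
We will compare both quantities with
\begin{equation}\label{eq:theta}
\Theta_T(\eps)=\max_{j\ge0}\ \max_{\emptyset\ne\Q\subseteq\Q_j}\ 2^j\mu_T(\Q)\,\min\Big\{2^{-j\beta},\ \frac{\eps}{(|\Q|2^{-jd})^{1/2}}\Big\}.
\end{equation}
To interpret this expression, perturb $T$ by a bump on each cube of $\Q$.
The minimum is the largest height allowed by the smoothness and by the $L^2$ constraint.
The Jacobian changes by $2^j$ times this height, on a set that the orbit visits with frequency $\mu_T(\Q)$.
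Taking $\Q=\Q_j$ with $2^{-j\beta}\asymp\eps$ gives
\begin{equation}\label{eq:floor}
\Theta_T(\eps)\gtrsim\eps^{1-1/\beta}\qquad(0<\eps<1).
\end{equation}
All proofs are in Appendix~\ref{ap:proofs}.

\subsection{Linearization}
Fix $S\in\F$ and an integer $L\ge1$.
Let $K_S\varphi=\varphi\circ S$ be the Koopman operator on $\Lambda_S$, and put
\[
\Psi_\varphi=\sum_{|i|\le L}K_S^i(\varphi-\mu_S(\varphi)),\qquad
\D_Se=\tr\big(\Pi^u_S(DS)^{-1}De\big).
\]
By \eqref{eq:hyp}, for a bounded field $e$, the equation $V\circ S-DS\,V=e$ has a unique bounded solution on $\Lambda_S$, namely
\[
Ge(x)=\sum_{k\ge0}(DS^k\Pi^s_S)(S^{-k}x)\,e(S^{-k-1}x)-\sum_{k\ge1}(DS^{-k}\Pi^u_S)(S^kx)\,e(S^{k-1}x).
\]
We define the bilinear form
\[
R_S(\varphi,e)=\int\nabla\varphi\cdot Ge\,d\mu_S-\int\Psi_\varphi\Big(\D_Se+\tr\big(\Pi^u_S(DS)^{-1}D^2S[Ge]\big)\Big)d\mu_S.
\]
The invariance of $\mu_S$ gives $\mu_S(|Ge|)\lesssim\mu_S(|e|)$. Therefore,
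\begin{equation}\label{eq:main}
R_S(\varphi,e)=-\int\Psi_\varphi\,\D_Se\,d\mu_S+O\big(L\|\varphi\|_{C^1}\mu_S(|e|)\big).
\end{equation}

\begin{proposition}\label{prop:lin}
There are $\ell_0,C_0,C>0$ such that the following holds.
Let $S,T\in\F$ satisfy $\|T-S\|_\infty\le\ell^\beta$ with $\ell\le\ell_0$, and let $L\ge C_0\log(1/\ell)$. Then
\begin{itemize}
\item[(a)] $|\mu_T(\varphi)-\mu_S(\varphi)-R_S(\varphi,T-S)|\lesssim\|\varphi\|_{C^2}L^2\ell^{2\beta-2}$ for all $\varphi\in C^2$;
\item[(b)] $\mu_S(O)\lesssim\mu_T(\{x\mid\mathrm{dist}(x,O)\le C\ell^\beta\})$ for all Borel sets $O$.
\end{itemize}
\end{proposition}
Part (b) lets us read the masses in \eqref{eq:theta} from a fitted model.
It does not require the R\'enyi dimensions to be continuous in the map.

\subsection{Upper bounds}
For small $\eps$ and a large constant $C_*$, set
\begin{equation}\label{eq:param}
\ell=C_*\big(\eps^2\log(1/\eps)\big)^{\frac1{2\beta+d}},\quad
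L=\lceil C_0\log(1/\ell)\rceil,\quad
j_*=\lceil\beta^{-1}\log_2(1/\eps)\rceil.
\end{equation}
Since $\beta>d/2$, there is $c_0>0$ such that, for small $\eps$,
\begin{equation}\label{eq:small}
\ell^\beta\le\ell^2\le2^{-j_*},\qquad \ell^{2\beta-2}\le\eps^{1-1/\beta+c_0}.
\end{equation}
Put $m_\gamma=2^{|\gamma|}\mu_S(O_\gamma)$.
By \eqref{eq:main}, we have
\begin{equation}\label{eq:coef}
|R_S(\varphi,w_\gamma)|\lesssim L\|\varphi\|_{C^1}m_\gamma.
\end{equation}
Each coefficient of the model error can be controlled either by smoothness or by the $L^2$ norm.
If we use the latter on an index set $I$, the resulting cost is
\[
\Delta_S(I)=\sum_{\gamma\notin I}2^{-|\gamma|\beta}m_\gamma+\eps\Big(\sum_{\gamma\in I}2^{|\gamma|d}m_\gamma^2\Big)^{1/2}.
\]
Let $I_S$ minimize $\Delta_S$ over subsets of $\{\gamma\mid|\gamma|\le j_*\}$.
Bounding this minimum gives the first result.

\begin{theorem}\label{thm:stab}
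For small $\eps$, all $T\in\F$, $S\in\F_\eps(T)$, and $\varphi\in C^2$, we have $\Theta_S(\eps)\asymp\Theta_T(\eps)$ and
\[
|\mu_S(\varphi)-\mu_T(\varphi)|\lesssim\|\varphi\|_{C^2}\,\Theta_T(\eps)\log^3(1/\eps).
\]
In particular, $\mathrm{Mod}_T(\eps)\lesssim\Theta_T(\eps)\log^3(1/\eps)$.
\end{theorem}

No estimator of $T$ reaches the $L^2$ error $n^{-1/2}$ uniformly over $\F$.
Nevertheless, we can estimate $\mu_T$ as if one did.
Set $\eps=n^{-1/2}$ in \eqref{eq:param}.
From the first $n$ samples, compute a pilot model $S\in\F$ such that
\begin{equation}\label{eq:pilot}
\sup_{T\in\F}\Pr\nolimits_T(\|S-T\|_\infty>\ell^\beta)\le1/n.
\end{equation}
This is the standard supremum norm rate~\cite{stone,gn}.
For large $C_*$, it is attained by a wavelet projection estimator followed by the nearest point in a sufficiently fine finite net of $\F$.
Using the remaining samples, define
\begin{gather*}
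\hat\mu(\varphi)=\mu_S(\varphi)+\frac1n\sum_{i=n+1}^{2n}W_\varphi(X_i)\cdot(Y_i-S(X_i)),\\
W_\varphi=\sum_{\gamma\in I_S}2^{|\gamma|d}R_S(\varphi,w_\gamma)\,w_\gamma.
\end{gather*}
The differential operator acts only on the known functions $w_\gamma$, so the residuals are never differentiated.

\begin{theorem}\label{thm:est}
For large $n$, all $T\in\F$, and all $\varphi\in C^2$,
\[
\big(\EE_T|\hat\mu(\varphi)-\mu_T(\varphi)|^2\big)^{1/2}\lesssim\|\varphi\|_{C^2}\,\Theta_T(n^{-1/2})\log^3n.
\]
In particular, $(\EE_T\|\hat\mu-\mu_T\|_{-s}^2)^{1/2}\lesssim\Theta_T(n^{-1/2})\log^3n$.
\end{theorem}
The constants in Theorems~\ref{thm:stab} and~\ref{thm:est} depend only on $\F$ and $s$.

\subsection{Lower bounds}
We call $T=T_0+f$ \emph{regular} if it is $C^\infty$, $\|f\|_{C^1}<r_0$, and $\|f\|_{C^\beta}<B_0$.
For example, $T_0$ is regular, so every $C^\infty$ mixing hyperbolic attractor on $\TT^d$ is covered.

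To reverse the upper bounds, we must exclude cancellation among the terms of $\Psi_\varphi$ in \eqref{eq:main}.
Near a given cube, we choose a time $k$ at which a small ball has been stretched without being folded.
We then construct $e$ so that $-\D_Te$ is close to a localized copy of $\overline{K_T^k\varphi_\xi}$.
If $\xi$ is random with a nonnegative characteristic function, the contribution of every time is nonnegative on average, up to a small centering term.
The contribution of time $k$ therefore survives.

\begin{theorem}\label{thm:lower}
Let $T$ be regular and $\delta>0$.
For every sufficiently small $\eps$, there are $S\in\F_\eps(T)$ and $\xi\in\ZZ^d$ such that
\[
|\xi|\le\eps^{-\delta},\qquad|\mu_S(\varphi_\xi)-\mu_T(\varphi_\xi)|\ge\eps^\delta\,\Theta_T(\eps).
\]
Consequently,
\[
\mathrm{Mod}_T(\eps)=\Theta_T(\eps)\,\eps^{o(1)},\qquad\mathrm{Risk}_T(n)=\Theta_T(n^{-1/2})\,n^{o(1)}.
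\]
\end{theorem}
Thus, $\hat\mu$ is within a factor $n^{o(1)}$ of the local minimax risk at every regular system.

\subsection{The optimal exponent}
It remains to express the decay of $\Theta_T$ through the R\'enyi dimensions.
Let $\mathrm{Risk}_T(n,\varphi)$ be the local minimax risk with the loss $|\tilde\mu(\varphi)-\mu_S(\varphi)|$.

\begin{theorem}\label{thm:exp}
Let $\kappa$ solve \eqref{eq:kappa}.
For every $T\in\F$, we have $\liminf_{\eps\to0}\log\Theta_T(\eps)/\log\eps=2\kappa$.
If $T$ is regular, then
\[
\liminf_{\eps\to0}\frac{\log\mathrm{Mod}_T(\eps)}{\log\eps}=2\kappa,\qquad
\liminf_{n\to\infty}\frac{-\log\mathrm{Risk}_T(n)}{\log n}=\kappa.
\]
For each integer $p\ge2$, the last equality also holds for $\mathrm{Risk}_T(n,\varphi)$ for all $\varphi$ in a dense $G_\delta$ subset of $C^p$.
\end{theorem}
In other words, the rate $O(n^{-a})$ is attained for every $a<\kappa$ and is impossible for every $a>\kappa$.
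Some observables, such as constants, must be excluded from the last statement.

\begin{remark}
An emulator with the optimal one-step error $n^{-\beta/(2\beta+d)}$ is guaranteed the long-run exponent $2\beta\kappa/(2\beta+d)$, and this error alone implies nothing better.
A guarantee through the $C^1$ error gives $(\beta-1)/(2\beta+d)$.
By \eqref{eq:range}, the exponent of $\hat\mu$ is strictly larger than both, for every attractor.
\end{remark}

\begin{example}
For a linear hyperbolic automorphism of $\TT^d$, the SRB measure is the Lebesgue measure.
Hence $\kappa=(\beta-1)/(2\beta)$, which does not depend on $d$.
For the cat map and $\beta=3$, we get $1/3$, while both guarantees above give $1/4$.
\end{example}

\begin{example}
Consider the solenoid $(\theta,z)\mapsto(2\theta,z/4+\exp(2\pi\mathrm{i}\theta)/2)$ on a solid torus embedded in a ball in $\TT^3$.
Balls of radius $r$ centered on the attractor have mass $\asymp r^{3/2}$.
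Thus $D_q=3/2$ for all $q$, and $\kappa=(\beta-1)/(2\beta+3/2)$.
\end{example}

\section{Conclusion and limitation}
We determined the optimal exponent for learning the SRB measure of a hyperbolic attractor from noisy one-step data, and the sharp relation between the one-step error and the long-run error.
Both are given by a R\'enyi dimension whose order lies strictly between $1$ and $2$.

The analysis assumes uniform hyperbolicity and a known smoothness class, and the lower bounds are proved at $C^\infty$ systems.
The inputs are sampled in the ambient space. A long trajectory gives direct samples of $\mu_T$ and is a different statistical experiment.
We also do not bound the cost of computing the integrals with respect to the pilot measure.

\begin{thebibliography}{99}
\bibitem{bm} L. Birg\'e and P. Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 23, 1995.
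\bibitem{bowen} R. Bowen. \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}. Springer, 1975.
\bibitem{cl} T. Cai and M. Low. A framework for estimation of convex functions. \emph{Statist. Sinica}, 25, 2015.
\bibitem{dl} D. Donoho and R. Liu. Geometrizing rates of convergence, III. \emph{Ann. Statist.}, 19, 1991.
\bibitem{gn} E. Gin\'e and R. Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.
\bibitem{gl} S. Gou\"ezel and C. Liverani. Banach spaces adapted to Anosov systems. \emph{Ergodic Theory Dynam. Systems}, 26, 2006.
\bibitem{hi} Y. Hashimoto and T. Iwata. Unified generalization analysis for physics informed neural networks. arXiv:2605.13260, 2026.
\bibitem{jiang} R. Jiang, P. Lu, E. Orlova, and R. Willett. Training neural operators to preserve invariant measures of chaotic attractors. \emph{NeurIPS}, 2023.
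\bibitem{kachaiev} O. Kachaiev, S. Villa, and L. Rosasco. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.
\bibitem{kh} A. Katok and B. Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
\bibitem{kn} M. Kesseb\"ohmer and A. Niemann. Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic Kre\u{\i}n--Feller operators. \emph{J. Funct. Anal.}, 283, 2022.
\bibitem{ni} A. Ni. Fast adjoint algorithm for linear responses of hyperbolic chaos. \emph{SIAM J. Appl. Dyn. Syst.}, 22, 2023.
\bibitem{park} J. Park, N. Yang, and N. Chandramoorthy. When are dynamical systems learned from time series data statistically accurate? \emph{NeurIPS}, 2024.
\bibitem{pathak} J. Pathak, Z. Lu, B. Hunt, M. Girvan, and E. Ott. Using machine learning to replicate chaotic attractors and calculate Lyapunov exponents from data. \emph{Chaos}, 27, 2017.
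\bibitem{ruelle78} D. Ruelle. \emph{Thermodynamic Formalism}. Addison-Wesley, 1978.
\bibitem{ruelle97} D. Ruelle. Differentiation of SRB states. \emph{Comm. Math. Phys.}, 187, 1997. Correction and complements, 234, 2003.
\bibitem{schiff} Y. Schiff et al. DySLIM: Dynamics stable learning by invariant measure for chaotic systems. \emph{ICML}, 2024.
\bibitem{stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.
\bibitem{stoyanov} L. Stoyanov. On Gibbs measures and spectra of Ruelle transfer operators. \emph{Canad. Math. Bull.}, 60, 2017.
\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{yomdin} Y. Yomdin. Volume growth and entropy. \emph{Israel J. Math.}, 57, 1987.
\bibitem{young} L.-S. Young. What are SRB measures, and which dynamical systems have them? \emph{J. Stat. Phys.}, 108, 2002.
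\bibitem{zhang} H. Zhang, J. Harlim, and X. Li. Error bounds of the invariant statistics in machine learning of ergodic It\^o diffusions. \emph{Physica D}, 427, 2021.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}\label{ap:proofs}

\subsection{Linearization}
\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Assume $\|\varphi\|_{C^2}=1$ and put $e=T-S$.
Since $\|e\|_{C^\beta}\le2B_0$, interpolation gives $\|D^pe\|_\infty\lesssim\ell^{\beta-p}$ for $p\le2$.

\emph{Step 1: the conjugacy.}
Write $h=h_T\circ h_S^{-1}=\mathrm{id}+v$ on $\Lambda_S$.
The identity $h\circ S=T\circ h$ gives
\[
v\circ S-DS\,v=e\circ h+O(|v|^2).
\]
Applying $G$ yields $\|v\|_\infty\lesssim\ell^\beta+\|v\|_\infty^2$.
By (H1), the last term can be absorbed when $r_0$ is small.
Hence
\begin{equation}\label{eq:v}
\|v\|_\infty\lesssim\ell^\beta,\qquad v=Ge+O(\ell^{2\beta-1}).
\end{equation}

\emph{Step 2: the unstable Jacobian.}
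Let $E=DT\circ h-DS$.
Since $S$ is bounded in $C^3$, \eqref{eq:v} gives
\[
E=De+D^2S[Ge]+O(\ell^{2\beta-2}),\qquad\|E\|_\infty\lesssim\ell^{\beta-1}.
\]
Take a unit vector $z_0\in E^u_T(hx)$, and let $z_{-k}$ be its backward iterates under $DT$.
They are bounded and satisfy $z_{-k+1}=(DS+E)(S^{-k}x)z_{-k}$.
Projecting and iterating, we obtain
\[
\Pi^s_S(x)z_0=\sum_{k\ge1}(DS^{k-1}\Pi^s_S)(S^{-k+1}x)E(S^{-k}x)z_{-k}=O(\ell^{\beta-1}).
\]
The unstable dimension is constant on $\F$.
Thus $E^u_T(hx)$ is the graph of a linear map $\Gamma(x):E^u_S(x)\to E^s_S(x)$ of norm $O(\ell^{\beta-1})$.

Let $\iota=\mathrm{id}+\Gamma:E^u_S(x)\to E^u_T(hx)$ and $u=\log|\det\iota|$.
Then $u=O(\ell^{\beta-1})$, and $u\circ\pi_S$ is uniformly Lipschitz by (H2).
The inverse of $\iota$ is the restriction of $\Pi^u_S$, so on $E^u_S(x)$,
\[
\iota(Sx)^{-1}DT(hx)\,\iota(x)=DS\big(\mathrm{id}+\Pi^u_S(DS)^{-1}E\,\iota\big).
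\]
Taking determinants and expanding the logarithm gives
\begin{multline}\label{eq:jac}
\log J_T\circ h-\log J_S\\
=\D_Se+\tr\big(\Pi^u_S(DS)^{-1}D^2S[Ge]\big)+u\circ S-u+O(\ell^{2\beta-2}).
\end{multline}
In particular, $g=\psi_T-\psi_S$ satisfies $\|g\|_\infty\lesssim\ell^{\beta-1}$. Also $\|g\|_{\Lip}\lesssim1$.

\emph{Step 3: the Gibbs measures.}
Let $\nu_t=\nu_{\psi_S+tg}$ for $t\in[0,1]$.
Splitting the series in (H3) at $|k|=L'$ shows that, for every Lipschitz $A'$ and every $L'\ge1$,
\begin{equation}\label{eq:lip}
|\nu_t(A')-\nu_0(A')|\lesssim L'\|A'\|_\infty\|g\|_\infty+\vartheta^{L'}\|A'\|_{\Lip}.
\end{equation}
Let $A=\varphi\circ\pi_T$ and $A_L=\sum_{|k|\le L}A\circ\sigma^k$. By (H3),
\[
\nu_1(A)-\nu_0(A)=\int_0^1\Cov_{\nu_t}(A_L,g)\,dt+O(\vartheta^L).
\]
We have $\|A_L\|_\infty\lesssim L$ and $\|A_L\|_{\Lip}\le C^L$.
Apply \eqref{eq:lip} to $A_Lg$, $A_L$, and $g$, with $L'$ a large constant multiple of $L$.
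This gives
\[
|\Cov_{\nu_t}(A_L,g)-\Cov_{\nu_0}(A_L,g)|\lesssim L^2\|g\|_\infty^2+L\vartheta^L.
\]
Choose $C_0$ so that $\vartheta^L\le\ell^{2\beta-2}$. Then
\[
\mu_T(\varphi)=\mu_S(\varphi\circ h)+\Cov_{\nu_0}(A_L,g)+O(L^2\ell^{2\beta-2}).
\]
By \eqref{eq:v}, the first term equals $\mu_S(\varphi)+\mu_S(\nabla\varphi\cdot Ge)+O(\ell^{2\beta-1})$.
Moreover, $A_L-\nu_0(A_L)=\Psi_\varphi\circ\pi_S+O(L\ell^\beta)$, so the second term equals
\[
-\int\Psi_\varphi\,(\log J_T\circ h-\log J_S)\,d\mu_S+O(L\ell^{2\beta-1}).
\]
Insert \eqref{eq:jac}.
The contribution of $u$ telescopes:
\[
\int\Psi_\varphi\,(u\circ S-u)\,d\mu_S=\Cov_{\mu_S}(\varphi\circ S^{-L-1}-\varphi\circ S^L,u)=O(\vartheta^L).
\]
This proves (a).

\emph{Step 4: comparison of masses.}
Choose $m\asymp\log(1/\ell)$ so that $\pi_S$ maps each cylinder on the coordinates $-m,\ldots,m$ to a set of diameter at most $\ell^\beta$.
Since $m\|g\|_\infty\lesssim1$, (H3) shows that $\nu_0$ and $\nu_1$ give comparable masses to each such cylinder.
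By \eqref{eq:v}, $\pi_T$ maps the cylinders that meet $\pi_S^{-1}O$ into the $C\ell^\beta$-neighborhood of $O$.
Summing over these cylinders proves (b).
\end{proof}

\subsection{Upper bounds}
\begin{lemma}\label{lem:delta}
With the parameters \eqref{eq:param}, suppose that $S,T\in\F$ and $\|S-T\|_\infty\le\ell^\beta$.
Then $\Theta_S(\eps)\asymp\Theta_T(\eps)$ and $\Delta_S(I_S)\lesssim\Theta_T(\eps)\log^2(1/\eps)$.
\end{lemma}
\begin{proof}
Let $j\le j_*$ and $\Q\subseteq\Q_j$.
By Proposition~\ref{prop:lin}(b) and \eqref{eq:small}, adding nearby cubes gives a family $\Q'$ with $|\Q'|\lesssim|\Q|$ and $\mu_S(\Q)\lesssim\mu_T(\Q')$.
The terms of \eqref{eq:theta} with $j>j_*$ are at most $\eps^{1-1/\beta}$.
Together with \eqref{eq:floor} and symmetry, this proves the first claim.

We now construct a set $I$.
Exclude all indices with $|\gamma|>j_*$ or $\mu_S(O_\gamma)\le\eps2^{-|\gamma|d}$.
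They contribute $O(\eps^{1-1/\beta})$ to $\Delta_S(I)$.
Divide the remaining indices into $O(\log^2(1/\eps))$ groups, each having a common level $j$ and masses $\mu_S(O_\gamma)\in(m,2m]$.
Put a whole group in $I$ or leave it out, whichever is cheaper.
By the subadditivity of the square root, a group of $N$ indices contributes at most
\[
2\cdot2^jNm\,\min\{2^{-j\beta},\eps(N2^{-jd})^{-1/2}\}.
\]
The family $\Q\subseteq\Q_j$ of cubes that meet its supports satisfies $|\Q|\lesssim N$ and $Nm\lesssim\mu_S(\Q)$.
Hence each group contributes $O(\Theta_S(\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $e=S-T$.
The Gagliardo--Nirenberg inequality gives $\|e\|_\infty\lesssim\eps^{2\beta/(2\beta+d)}$, so $\|e\|_\infty\le\ell^\beta$ for small $\eps$.
We have $|e_\gamma|\lesssim2^{-|\gamma|\beta}$ and $\sum_\gamma2^{-|\gamma|d}e_\gamma^2\le\eps^2$.
By \eqref{eq:coef} and the Cauchy--Schwarz inequality on $I_T$,
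\[
|R_T(\varphi,e)|\lesssim L\|\varphi\|_{C^1}\Delta_T(I_T).
\]
Now apply Lemma~\ref{lem:delta} and Proposition~\ref{prop:lin}(a), expanding at $T$.
The remainder is absorbed by \eqref{eq:floor} and \eqref{eq:small}.
The bound in $\|\cdot\|_{-s}$ follows from $\sum_\xi(1+|\xi|)^{4-2s}<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Assume $\|\varphi\|_{C^2}=1$, condition on the first $n$ samples, and put $e=T-S$.
The estimator has mean
\[
\mu_S(\varphi)+\langle W_\varphi,e\rangle_{L^2}=\mu_S(\varphi)+\sum_{\gamma\in I_S}R_S(\varphi,w_\gamma)e_\gamma.
\]
Since $e$ is bounded, its variance is at most a constant times
\[
\frac{\|W_\varphi\|_{L^2}^2}{n}=\frac1n\sum_{\gamma\in I_S}2^{|\gamma|d}|R_S(\varphi,w_\gamma)|^2\lesssim L^2\Delta_S(I_S)^2.
\]
If $\|e\|_\infty\le\ell^\beta$, Proposition~\ref{prop:lin}(a) and \eqref{eq:coef} bound the bias by a constant times $L\Delta_S(I_S)+L^2\ell^{2\beta-2}$.
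Lemma~\ref{lem:delta} then gives the required conditional bound.

For any $S$, we have $\Delta_S(I_S)\le\Delta_S(\emptyset)\lesssim1$, so the bias and the standard deviation are $O(L)$.
By \eqref{eq:pilot}, the event $\|e\|_\infty>\ell^\beta$ adds $O(L^2/n)$ to the mean square error.
This is absorbed by \eqref{eq:floor}.
Summing over the functions $\varphi_\xi$ proves the last claim.
\end{proof}

\subsection{Lower bounds}
In this subsection, $T$ is regular and $\mu=\mu_T$.
We fix $0<\eta\le\alpha/7$.
Constants may depend on $T$ and $\eta$, and $b=2^{-j}$ is sufficiently small.

\begin{lemma}\label{lem:good}
There are $c_1,C_1>0$ with the following property.
Call $y\in\Lambda_T$ \emph{good} if, for some $0\le k\le C_1\log(1/b)$,
\[
\|DT^k(y)\|\ge c_1/b,\qquad\sup_{B(y,b^{1+2\eta})}\|D^pT^k\|\le b^{-p(1+\eta)}\quad(1\le p\le\beta).
\]
For every $x\in\Lambda_T$, the set $W^u_{\rm loc}(x)\cap B(x,b)$ contains an unstable ball of radius $b^{1+2\eta}$ that consists of good points.
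\end{lemma}
\begin{proof}
By \eqref{eq:hyp}, we can choose $C_1$ so that $\|DT^k(x)\|\ge b^{-2}$ for some $k\le C_1\log(1/b)$.
Let $M=\|DT\|_\infty+1$, and fix an integer $P\ge\beta$ with $P-1\ge2C_1\eta^{-1}\log M$.
Put
\[
N_k(r)=\max_{1\le p\le P}r^p\sup_{B(x,r)}\|D^pT^k\|.
\]
The chain rule gives $N_{k+1}\le\|DT\|_\infty N_k+C_PN_k^2$ whenever $N_k\le1$.
Hence there is $\tau\in(0,1/M)$ such that $N_k(r)\le\tau$ implies $N_{k+1}(r)\le MN_k(r)$.

For $r\in[b^2,b]$, let $k(r)$ be the first $k$ with $N_k(r)>\tau$.
Since $N_0(r)=r\le\tau$, we have
\[
1\le k(r)\le C_1\log(1/b),\qquad N_{k(r)}(r)\le1.
\]
Moreover, $k(r)$ does not decrease as $r$ decreases.

Let $t\in(0,1)$ be a small constant, chosen below.
Consider the radii $r=bt^i$, $i\ge0$, with $tr\ge b^{1+\eta}$.
There are at least $\eta\log(1/b)/(2\log(1/t))$ of them.
Thus one of them satisfies $k(tr)-k(r)\le2C_1\eta^{-1}\log(1/t)$.
For this $r$ and $k=k(r)$, we obtain
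\[
N_k(tr)\ge\tau M^{-(k(tr)-k)}\ge\tau t^{P-1}.
\]
On the other hand, the interpolation inequality on the ball $B(x,tr)$ and $N_k(r)\le1$ give
\[
N_k(tr)\le C'_P\Big(\sup_{z\in B(x,tr)}|T^kz-T^kx|+t^P\Big).
\]
Choose $t\le\tau/(2C_P')$.
Then $|T^kz-T^kx|\ge c_1$ for some $z\in B(x,tr)$, where $c_1=\min\{1/4,\tau t^{P-1}/(2C_P')\}$.

Let $z'$ be the point in (H4).
For small $b$, we have $|T^kz'-T^kx|\ge c_1/2$.
If $t$ is small enough, $x$ and $z'$ are joined by a path in $W^u_{\rm loc}(x)$ of length at most $r/4$.
Some point $y_0$ of this path therefore satisfies $\|DT^k(y_0)\|\ge2c_1/r$.
Since $\|D^pT^k\|\le r^{-p}$ on $B(x,r)$ for $1\le p\le P$, we get $\|DT^k\|\ge c_1/r$ on $B(y_0,c_1r)$.
Finally, $b^{1+\eta}\le r\le b$, so $b^{1+2\eta}\le c_1r$ for small $b$.
The unstable ball of radius $b^{1+2\eta}$ around $y_0$ has the required properties.
\end{proof}

In the rest of this subsection, $R_T$ is defined with $L=\lfloor\log^2(1/b)\rfloor$.

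\begin{lemma}\label{lem:bump}
Fix $A_0>0$, and let $Q\in\Q_j$ satisfy $\mu(Q)\ge b^{A_0}$.
There are a function $\varphi_Q\in\{\mathrm{Re}\,\varphi_\xi,\mathrm{Im}\,\varphi_\xi\mid|\xi|_\infty\le b^{-5\eta}\}$ and a real $C^\infty$ field $e_Q$, supported within distance $2b$ of $Q$, such that
\[
\|D^pe_Q\|_\infty\lesssim b^{1-p(1+6\eta)}\quad(0\le p\le\beta),\qquad R_T(\varphi_Q,e_Q)\gtrsim b^{6d\eta}\mu(Q).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: choice of a ball.}
Apply Lemma~\ref{lem:good} on each unstable disc that meets $Q$.
By (H4), the good points within distance $b$ of $Q$ have mass $\gtrsim b^{2d\eta}\mu(Q)$.
Cover them by $O(b^{-4d\eta})$ sets of diameter $b^{1+4\eta}$.
We find a good point $y$ with
\[
\mu(B(y,b^{1+4\eta}))\gtrsim b^{6d\eta}\mu(Q).
\]
This mass is at least $b^{A_0+7d}$.
There are at least $\eta j$ radii $\rho=2^ib^{1+4\eta}\le b^{1+3\eta}$ with $i\ge0$.
Since $\mu$ has total mass one, some such radius satisfies
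\[
\mu(B(y,2\rho))\le2^{(A_0+7d)/\eta}\,m,\qquad m:=\mu(B(y,\rho))\gtrsim b^{6d\eta}\mu(Q).
\]
Let $0\le\chi\le1$ be smooth, equal to $1$ on $B(y,\rho)$, and supported in $B(y,2\rho)$, with $\|D^p\chi\|_\infty\lesssim\rho^{-p}$.
Let $k\le L$ be the time associated with $y$.
Since $DT^k\Pi^s_T$ is bounded, there is a unit vector $v\in E^u_T(y)$ such that $v'=DT^k(y)v$ satisfies $|v'|\gtrsim1/b$.

\emph{Step 2: a random frequency.}
Let $\Omega=\lceil b^{-5\eta}\rceil$, and let $\xi$ be the difference of two independent uniform vectors in $\{1,\ldots,\Omega\}^d$.
Then
\[
F(z):=\EE\varphi_\xi(z)=\prod_{l=1}^d\Big|\frac1\Omega\sum_{a=1}^\Omega\exp(2\pi\mathrm{i}az_l)\Big|^2.
\]
We have $F(0)=1$, $0\le F\le1$, and $F(z)\lesssim(\Omega\,\mathrm{dist}(z,\ZZ^d))^{-2}$.
Since balls of radius $\Omega^{-1/2}$ have mass $O(\Omega^{-1/2})$, it follows that $\int F(x-z)\,d\mu(x)\lesssim\Omega^{-1/2}$ for every $z$.

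Define $\mathcal J(\xi)=\int\chi\,(\overline{\varphi_\xi}\circ T^k)\,\Psi_{\varphi_\xi}\,d\mu$.
Keeping the term $i=k$ and using $F\ge0$, we get
\[
\EE\mathcal J(\xi)=\sum_{|i|\le L}\int\chi(x)\big(F(T^ix-T^kx)+O(\Omega^{-1/2})\big)d\mu(x)\ge(1-o(1))m.
\]
Let $\Xi$ be the event $|\xi\cdot v'|\ge\Omega|v'|/L^2$.
Some coordinate of $v'$ has absolute value at least $|v'|/\sqrt d$.
Conditioning on all the uniform variables except one in this coordinate gives $\Pr(\Xi^c)\lesssim L^{-2}+\Omega^{-1}$.
Since $|\mathcal J|\lesssim Lm$ always, there is $\xi\in\Xi$ with $\mathrm{Re}\,\mathcal J(\xi)\ge3m/4$.
We fix this $\xi$.

\emph{Step 3: the perturbation.}
Put
\[
H=\frac{\chi\cdot(\overline{\varphi_\xi}\circ T^k)}{-2\pi\mathrm{i}\,\xi\cdot v'},\qquad e=-H\,DT(y)v.
\]
Then $\|H\|_\infty\lesssim L^2b/\Omega\lesssim b$.
Since $y$ is good, each derivative costs at most a factor of order $\max\{\rho^{-1},\Omega b^{-1-\eta}\}\lesssim b^{-1-6\eta}$.
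Hence $e$ satisfies the stated derivative bounds.
Next,
\[
\partial_vH=(\overline{\varphi_\xi}\circ T^k)\Big(\chi\,\frac{\xi\cdot DT^kv}{\xi\cdot v'}-\frac{\partial_v\chi}{2\pi\mathrm{i}\,\xi\cdot v'}\Big).
\]
On $B(y,2\rho)$, the first fraction is $1+O(L^2\rho b^{-1-2\eta})$ and the second is $O(L^2b/(\rho\Omega))$.
Both errors are $O(L^2b^\eta)$.
Since $\Pi^u_T(y)v=v$ and $\Pi^u_T(DT)^{-1}$ is $\alpha$-H\"older, we obtain
\[
-\D_Te=\partial_vH+O(\rho^\alpha b^{-6\eta})=\chi\cdot(\overline{\varphi_\xi}\circ T^k)+O(L^2b^\eta)
\]
on $\Lambda_T\cap B(y,2\rho)$.
Outside this ball, $e$ and $\chi$ vanish.
Extend $R_T$ bilinearly to complex arguments. By \eqref{eq:main},
\[
R_T(\varphi_\xi,e)=\mathcal J(\xi)+O(L^3b^\eta m).
\]
Thus $|R_T(\varphi_\xi,e)|\ge m/2$.
One of the four combinations of real and imaginary parts gives a value of modulus at least $m/8$.
Changing the sign of the field if necessary completes the proof.
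\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Theta=\Theta_T(\eps)$.
Let $(j,\Q)$ attain the maximum in \eqref{eq:theta}, and put $b=2^{-j}$ and $a=\min\{b^\beta,\eps(|\Q|b^d)^{-1/2}\}$.
Then $\Theta=a\mu(\Q)/b$.
From
\[
\eps^{1-1/\beta}\lesssim\Theta\le\min\{b^{\beta-1},\eps b^{-1-d/2}\}
\]
we get $\eps^{1/\beta}\lesssim b\lesssim\eps^{2/(\beta(d+2))}$.
In particular, $b\to0$, $b\ge\eps$, and $L\ge C_0\log(1/\ell)$ for small $\eps$, with $\ell$ as in \eqref{eq:param}.

Let $A_0=d+\beta(d+2)$.
The cubes of mass less than $b^{A_0}$ have total mass $O(\eps^2)$, whereas $\mu(\Q)\ge\Theta\ge\eps$.
Discard them, and apply Lemma~\ref{lem:bump} to the other cubes of $\Q$.
There are $O(b^{-5d\eta})$ possible functions $\varphi_Q$.
Hence one function $\varphi$ serves a subfamily $\Q'$ with $\mu(\Q')\gtrsim b^{5d\eta}\mu(\Q)$.
Put
\[
e=a\,b^{-1+7\beta\eta}\sum_{Q\in\Q'}e_Q.
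\]
The supports have bounded overlap, so $\|D^pe\|_\infty\lesssim ab^{-p+\eta}$ for $0\le p\le\beta$.
Consequently, $\|e\|_{C^\beta}\lesssim b^\eta$ and $\|e\|_{L^2}\lesssim b^\eta\eps$.
Since $T$ is regular, $S=T+e$ belongs to $\F_\eps(T)$ for small $\eps$.
As in the proof of Theorem~\ref{thm:stab}, $\|e\|_\infty\le\ell^\beta$.

By linearity,
\[
R_T(\varphi,e)\gtrsim b^{(7\beta+11d)\eta}\Theta\ge\eps^{(7\beta+11d)\eta}\Theta.
\]
By \eqref{eq:floor} and \eqref{eq:small}, the remainder in Proposition~\ref{prop:lin}(a) is $O(L^2\eps^{c_0-10\eta}\Theta)$.
Taking $\eta$ small in terms of $c_0$ and $\delta$ proves the first claim.

The first claim gives $\|\mu_S-\mu_T\|_{-s}\gtrsim\eps^{(s+1)\delta}\Theta$.
For $\eps=n^{-1/2}$, the Kullback--Leibler divergence between the laws of the sample under $S$ and $T$ is $n\|e\|_{L^2}^2\le1$.
Le Cam's two-point bound~\cite[Theorem 2.2]{tsybakov} yields
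\begin{equation}\label{eq:lecam}
\mathrm{Risk}_T(n)\gtrsim\|\mu_S-\mu_T\|_{-s},\qquad
\mathrm{Risk}_T(n,\varphi')\gtrsim|\mu_S(\varphi')-\mu_T(\varphi')|
\end{equation}
for every observable $\varphi'$.
Since $\delta$ is arbitrary, the lower bounds follow.
The matching upper bounds are Theorems~\ref{thm:stab} and~\ref{thm:est}, where we use $\Theta_{S'}(\eps)\asymp\Theta_T(\eps)$ for $S'\in\F_\eps(T)$.
\end{proof}

\subsection{The optimal exponent}
\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $0<a<\kappa$ and $q=1/(1-a)$.
H\"older's inequality gives $\mu_T(\Q)\le|\Q|^aZ_j(q)^{1/q}$.
Using $\min\{x,y\}\le x^{1-2a}y^{2a}$ in \eqref{eq:theta}, we obtain
\[
\Theta_T(\eps)\le\eps^{2a}\sup_j2^{j(a(2\beta+d)-(\beta-1))}Z_j(q)^{1/q}.
\]
We have $Z_j(q)^{1/q}\le2^{-jaD_q+o(j)}$ and $a(2\beta+d-D_q)<\beta-1$.
The supremum is therefore finite, and $\Theta_T(\eps)=O(\eps^{2a})$.

Now let $q=1/(1-\kappa)$.
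Along a subsequence, $Z_j(q)=2^{-j(q-1)D_q+o(j)}$.
Cubes of mass at most $2^{-j(d+1)}$ contribute at most $2^{-j(d+1)(q-1)}$, which is negligible.
Divide the other cubes into $O(j)$ classes with masses in $(m,2m]$.
Some class, with $N$ cubes, satisfies $Nm^q\ge2^{-j(q-1)D_q-o(j)}$.
Put $\eps_j^2=N2^{-j(2\beta+d)}$, so that $\eps_j\le2^{-j\beta}$.
By \eqref{eq:kappa}, $\beta-1+\kappa D_q=\kappa(2\beta+d)$. Hence
\[
\Theta_T(\eps_j)\ge2^{-j(\beta-1)}N^\kappa(Nm^q)^{1/q}\ge\eps_j^{2\kappa}2^{-o(j)}=\eps_j^{2\kappa+o(1)}.
\]
This proves the formula for $\Theta_T$.
The lower limit is unchanged along $\eps=n^{-1/2}$, because $\Theta_T$ is nondecreasing and $\Theta_T(2\eps)\le2\Theta_T(\eps)$.
Theorem~\ref{thm:lower} now gives the formulas for $\mathrm{Mod}_T$ and $\mathrm{Risk}_T$.

For a single observable, the upper bound follows from Theorems~\ref{thm:stab} and~\ref{thm:est}.
For the lower bound, fix $a>\kappa$ and $0<\delta<(a-\kappa)/(p+1)$.
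Let $S_n$ be the map given by Theorem~\ref{thm:lower} for $\eps=n^{-1/2}$.
The linear functionals $n^a(\mu_{S_n}-\mu_T)$ on $C^p$ have norms at least a constant times $n^{a-(p+1)\delta/2}\Theta_T(n^{-1/2})$, which is unbounded.
By the Banach--Steinhaus theorem, $\sup_nn^a|\mu_{S_n}(\varphi)-\mu_T(\varphi)|=\infty$ for all $\varphi$ in a dense $G_\delta$ set.
Intersecting these sets over rational $a>\kappa$ and applying \eqref{eq:lecam} completes the proof.
\end{proof}

\end{document}
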